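# FedNew with Similar Clients: A Tight Cube-Root Law for One-Pass Newton–ADMM in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedNew approximates each Newton direction by a single pass of the alternating direction method of multipliers (ADMM), so clients upload neither gradients nor Hessians. The local rate of Newton's method is free of the condition number $\kappa=L/\mu$. We ask how much of $\kappa$ remains in FedNew when the clients' Hessians are similar. Let $\delta$ bound their standard deviation, and let $\theta$ bound the relative gap between their arithmetic and harmonic means. We prove that optimally tuned FedNew takes
$$\Theta\Big(\max\big\{\kappa^{1/3},\ \min\{\theta\sqrt\kappa,\ (\delta/\mu)^{2/3}\}\big\}\Big)$$
rounds per digit of accuracy in the worst case, globally on quadratic losses and locally on $C^2$ losses. For similar clients it therefore beats the $\sqrt\kappa$ rate of ADMM, and solving the inner problem accurately destroys this gain. We also consider every linear-span protocol that uses FedNew's client message with a fixed penalty. All of them need $\Omega(\kappa^{1/4})$ rounds per digit, however similar the clients are. A Krylov method at the server needs $O(\kappa^{1/4}+\sqrt{(\delta/\mu)\log\kappa})$, which is optimal in $\kappa$ and $\delta$ up to a factor $\sqrt{\log\kappa}$.

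## 1 Introduction

We study the federated learning (FL) problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
in which each of $n\ge2$ clients holds a convex loss $f_i$ and communicates with a parameter server (PS). The losses are $L$-smooth and $\mu$-strongly convex, $\kappa=L/\mu$, and $x^\star$ is the minimizer.

Elgabli et al. (2022) introduced FedNew to bring Newton's method to (1) with one uploaded vector per client and round. An inner level applies one warm-started ADMM pass to the Newton system, and an outer level moves along the resulting direction. Their analysis treats the single pass as a source of error and concerns the asymptotic disappearance of that error. Their motivation is the condition-number-free rate of Newton's method, and their experiments split one dataset evenly among the clients. This suggests a question: *when the local Hessians are close, how does the best rate of FedNew depend on $\kappa$?*

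One might expect no dependence, as for Newton's method, or $\sqrt\kappa$, as for ADMM. The answer is $\kappa^{1/3}$. Throughout, "$N$ rounds per digit" means a linear rate $1-\Theta(1/N)$. We first review the two relevant lines of work.

### 1.1 ADMM-type FL Methods

With the best penalty, ADMM and Peaceman–Rachford splitting take $\Theta(\sqrt\kappa)$ rounds per digit (Giselsson and Boyd, 2017; Pathak and Wainwright, 2020). Similarity does not improve this. If all Hessians equal $\operatorname{diag}(\mu,L)$, consensus ADMM with penalty $\tau$ has the eigenvalues $\tau/(\mu+\tau)$ and $L/(L+\tau)$, and one of them is at least $1-\kappa^{-1/2}$. Momentum variants have been analyzed (Patrinos et al., 2014; Li et al., 2026), but their guarantees do not go below $\sqrt\kappa$. Krouka et al. (2025) extend FedNew to differential privacy. We know of no analysis of FedNew under Hessian similarity.

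The closest work on rates below $\sqrt\kappa$ is by Zhang and White (2018). They observe that ADMM accelerated by the generalized minimal residual method (GMRES) usually takes about $\kappa^{1/4}$ iterations per digit on quadratic programs, although its worst case is $\sqrt\kappa$. Their explanation assumes that the iteration matrix is nearly normal and that its complex eigenvalues are well conditioned. They support these assumptions numerically and heuristically.

### 1.2 Towards Exploiting Hessian Similarity

Methods that aggregate exact gradients and then precondition them locally do benefit from similarity. Examples are DANE (Shamir et al., 2014), DiSCO (Zhang and Xiao, 2015) and gradient sliding (Kovalev et al., 2022). If the Hessians differ by $\delta$, the best of them need $O(1+\sqrt{\delta/\mu})$ rounds per digit, matching the lower bound of Arjevani and Shamir (2015). GIANT (Wang et al., 2018) exploits the closeness of the harmonic and arithmetic means of the Hessians. Tovmasyan et al. (2026) give sharp rates under similarity for SCAFFOLD.

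FedNew was designed to avoid the gradient upload. We do not improve on the methods that use it. We determine what can be achieved without it, by FedNew and by other protocols with the same message. Our contributions are the following.

(1) We find the optimal worst-case rate of FedNew, up to absolute constants, for all $\kappa$, $\delta$ and $\theta$. The upper bound has explicit parameters and is non-asymptotic and dimension-free on quadratics. The lower bound covers every parameter choice and uses two clients in two dimensions (Sec. 3).

(2) We show that the gain comes from truncating the inner solve. With $p$ passes per Newton step, the primal–dual iteration needs $\Omega(\min\{(p\kappa)^{1/3},\sqrt\kappa\})$ rounds per digit (Sec. 3).

(3) We prove that FedNew's message forces $\Omega(\kappa^{1/4})$ rounds per digit on all linear-span protocols with a fixed penalty (Sec. 4).

(4) We prove that GMRES at the PS attains this bound for sufficiently similar clients. This gives the rate observed by Zhang and White from a condition on the data, with no assumption on the iteration matrix (Sec. 5).

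## 2 Framework: FedNew with Similar Clients

Let $H_i=\nabla^2f_i(x^\star)$, $\bar H=\frac1n\sum_iH_i$ and $\tilde H=(\frac1n\sum_iH_i^{-1})^{-1}$. We fix $0<\mu<L$, $0<\delta\le L$ and $0<\theta\le1$, and assume
$$\mu I\preceq H_i\preceq LI,\qquad \frac1n\sum_i(H_i-\bar H)^2\preceq\delta^2I,\qquad \tilde H\succeq(1-\theta)\bar H.\tag{2}$$
Either similarity condition can be dropped by taking $\delta=L$ or $\theta=1$. If $(1-\eta)\bar H\preceq H_i\preceq(1+\eta)\bar H$ with $\eta<1$, one may take $\theta=\eta^2$, because $1/t\le(2-t)/(1-\eta^2)$ on $[1-\eta,1+\eta]$.

Let $\mathcal Q$ be the class of quadratic problems, with any $n\ge2$ and $d$, that satisfy (2). The letter $c$ denotes positive absolute constants. A scalar added to a matrix stands for that multiple of $I$.

### 2.1 Inner and Outer Levels: One Linear Recursion

FedNew has a damping $\alpha\ge0$ and a penalty $\rho>0$. Put $\tau=\alpha+\rho$. It starts from $x^0$, $y^{-1}$ and multipliers with $\sum_i\lambda_i^{-1}=0$, and round $k\ge0$ computes
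$$\begin{aligned}
y_i^k&=(\nabla^2f_i(x^k)+\tau)^{-1}\big(\nabla f_i(x^k)-\lambda_i^{k-1}+\rho y^{k-1}\big), & y^k&=\tfrac1n\textstyle\sum_iy_i^k,\\
\lambda_i^k&=\lambda_i^{k-1}+\rho(y_i^k-y^k), & x^{k+1}&=x^k-y^k.
\end{aligned}\tag{3}$$
On quadratics, the variants that reuse old Hessians coincide with (3).

Give $(\mathbb C^d)^n$ the inner product $\langle U,V\rangle=\frac1n\sum_iU_i^*V_i$, and identify $x$ with $(x,\dots,x)$. Let $P$ be the orthogonal projection that averages the blocks, $Q=I-P$, and $H=\operatorname{diag}(H_1,\dots,H_n)$. Define
$$\Delta^k=x^k-x^\star,\qquad X^k=(\Delta^k-y_i^k)_i,\qquad \nu^k=(\lambda_i^{k-1}-\nabla f_i(x^\star))_i\in\operatorname{ran}Q .$$
On a quadratic problem, (3) becomes
$$(H+\tau)X^k=\tau\Delta^k-\rho y^{k-1}+\nu^k,\qquad \Delta^{k+1}=PX^k,\qquad \nu^{k+1}=\nu^k-\rho QX^k,\tag{4}$$
with $y^k=\Delta^k-\Delta^{k+1}$.

For small $|w|$, let $\hat X=\sum_{k\ge0}X^kw^k$ and $s=1-w$. The generating functions of $\Delta^k$, $y^{k-1}$ and $\nu^k$ are, respectively,
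$$\Delta^0+wP\hat X,\qquad y^{-1}+w\Delta^0-wsP\hat X,\qquad (\nu^0-\rho wQ\hat X)/s.$$
Substituting them in (4) and multiplying the $Q$-component by $s$ gives
$$K(s)\hat X=(\alpha+\rho s)\Delta^0-\rho y^{-1}+\nu^0,\qquad K(s):=P(H+\alpha s+\rho s^2)+Q(sH+\alpha s+\rho).\tag{5}$$

### 2.2 Reduction: Two Clients in Two Dimensions

Call a real matrix $M=\begin{pmatrix}A&B\\B&C\end{pmatrix}$ an *admissible block* if
$$\mu I\preceq M\preceq LI\qquad\text{and}\qquad B^2\le\min\{\delta^2,\theta AC\}.$$
The next lemma reduces $\mathcal Q$ to these blocks, although the $H_i$ need not commute. The compression in part (a) is the one that defines the quadratic numerical range of Langer et al. (2001).

**Lemma 1.** *(a) For every problem in $\mathcal Q$ and every $X\in(\mathbb C^d)^n$, there are unit vectors $u\in\operatorname{ran}P$ and $v\in\operatorname{ran}Q$ such that $X\in\operatorname{span}\{u,v\}$ and the compression of $H$ to this plane is an admissible block.*

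*(b) For every admissible block, the Hessians $H_{1,2}=\begin{pmatrix}A&\pm B\\\pm B&C\end{pmatrix}$ satisfy (2). The plane spanned by $u=(\mathbf e_1,\mathbf e_1)$ and $v=(\mathbf e_2,-\mathbf e_2)$ is invariant under $H$, which acts on it as $M$.*

The proof is in Appendix A. The projection onto such a plane commutes with $P$, so $K(s)$ compresses to
$$K_M(s)=\begin{pmatrix}A+\alpha s+\rho s^2&B\\ sB&\rho+C_\alpha s\end{pmatrix},\qquad C_\alpha:=C+\alpha .$$
Its determinant is the cubic
$$D(s)=(A+\alpha s+\rho s^2)(\rho+C_\alpha s)-B^2s.\tag{6}$$
A zero $s$ of $D$ corresponds to a mode that behaves like $(1-s)^{-k}$.

## 3 Convergence Analysis

We first explain informally where the cube root comes from. If all Hessians equal $\bar H$, averaging (4) gives
$$\rho(\Delta^{k+1}-2\Delta^k+\Delta^{k-1})+\alpha(\Delta^{k+1}-\Delta^k)+\bar H\Delta^{k+1}=0 .$$
This is the implicit heavy-ball scheme (Alvarez, 2000) with mass $\rho$ and friction $\alpha$. With the best friction, the model needs about $\sqrt{\rho/\mu}$ rounds per digit. The multipliers need about $L/\rho$, and the two counts balance at $\kappa^{1/3}$. When the Hessians differ, (6) shows that slow modes lose about $B^2/\rho$ of their friction. This produces the other two terms in
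$$N:=\max\big\{\kappa^{1/3},\ \min\{\theta\sqrt\kappa,\ (\delta/\mu)^{2/3}\}\big\}.\tag{7}$$
Two lemmas make this precise and lead to Theorem 1.

**Lemma 2.** *Let $0<\gamma\le1$, and suppose that*
$$6\gamma(L+\alpha)\le\rho,\qquad 6\gamma\rho\le\alpha,\qquad \gamma\alpha\le\mu,\qquad \alpha\ge4\min\{\delta^2/\rho,\ \theta^2\rho\}.\tag{8}$$
*Then no admissible block has a zero of $D$ in the disc $|1-s|\le1+\gamma$.*

The proof is in Appendix B. The next lemma limits the size of this disc for all parameters.

**Lemma 3.** *Let $\alpha\ge0$, $\rho>0$ and $0<\gamma\le1$.*

*(a) If $180(\alpha+\mu)\le\theta^2\rho$, $6\rho\le\theta L$ and $4(\alpha+\mu)\rho\le\delta^2$, then some admissible block with $B\ne0$ has a zero of $D$ on the circle $|1-s|=1$.*

*(b) If no admissible block has a zero of $D$ in the disc $|1-s|\le1+\gamma$, then $\gamma<27/N$.*

The proof is in Appendix C. To state the main result, write $N=\min\{N_\delta,N_\theta\}$, where $N_\delta=\max\{\kappa^{1/3},(\delta/\mu)^{2/3}\}$ and $N_\theta=\max\{\kappa^{1/3},\theta\sqrt\kappa\}$. We use the tuning
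$$(\alpha,\rho)=\begin{cases}(2\mu N,\ 2\mu N^2)&\text{if }N=N_\delta,\\ (4\mu N,\ L/N)&\text{otherwise.}\end{cases}\tag{9}$$

**Theorem 1.** *(a) With the tuning (9), FedNew satisfies, on every problem in $\mathcal Q$ and for all $k\ge0$,*
$$\|x^k-x^\star\|\le cN^4\Big(1+\frac1{60N}\Big)^{-k}E_0,\qquad E_0:=\|\Delta^0\|+\|y^{-1}\|+\|\nu^0\|/\rho .$$

*(b) Let the $f_i$ be $C^2$ near $x^\star$, with Hessians at $x^\star$ satisfying (2). With the tuning (9) and $E_0$ small enough,*
$$\limsup_{k\to\infty}\|x^k-x^\star\|^{1/k}\le\Big(1+\frac1{60N}\Big)^{-1}.$$

*(c) For every $\alpha\ge0$ and $\rho>0$, there are a problem in $\mathcal Q$ with $n=d=2$ and a point $x^0$ such that FedNew, started with $y^{-1}=0$ and zero multipliers, satisfies*
$$\limsup_{k\to\infty}\|x^k-x^\star\|^{1/k}\ge1-\frac{27}N .$$

The proof is in Appendix D. Lemmas 1 and 2 bound $K(s)^{-1}$ on a disc, and Cauchy's estimate gives (a). Linearization gives (b), and Lemmas 1 and 3 give (c).

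Thus FedNew reaches the rate $\kappa^{1/3}$ as soon as $\delta\le\sqrt{\mu L}$ or $\theta\le\kappa^{-1/6}$. Further similarity does not improve the order of the asymptotic rate, although it can reduce the amplitude of the slow mode in $x^k$. As $\kappa\to\infty$, we have $N=o(\sqrt\kappa)$ exactly when $\min\{\theta,\ \delta/(\mu\kappa^{3/4})\}\to0$.

Elgabli et al. report convergence in their experiments for every $\alpha\ge0$. This does not hold in general. Take $\alpha=0$ and any $\rho,\delta,\theta$. For small $\mu$ and large $L$, Lemma 3(a) and formula (13) below give a pole on the unit circle, so $x^k\not\to x^\star$.

We next ask whether a more accurate Newton direction helps. Suppose that the updates of $y_i$, $y$ and $\lambda_i$ in (3) are repeated $p$ times, at the cost of $p$ rounds, before each update of $x$.

**Theorem 2.** *Take a quadratic problem with $n=2$ and $H_1=H_2=\operatorname{diag}(\mu,L)$, and any $\alpha\ge0$, $\rho>0$ and $p\ge1$. Let $\exp(-p\gamma)$ be the spectral radius of one outer step, acting on the errors of $(x,y,\lambda)$. Then*
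$$\gamma\le\frac{2}{\min\{(p\kappa)^{1/3},\ \sqrt\kappa\}}.$$

The proof is in Appendix E. The upper bound in Theorem 1 also holds for the rate of the whole state $(x,y,\lambda)$. In the cube-root regime, one pass is therefore optimal up to a constant, and $p\ge\sqrt\kappa$ passes lose the entire gain over ADMM.

## 4 Lower Bound Analysis

We now ask how much of the dependence on $\kappa$ is due to the message itself. Let
$$\operatorname{prox}_i(u)=\arg\min_x\Big\{f_i(x)+\frac\tau2\|x-u\|^2\Big\}.$$
On quadratics, the upload in (3) is
$$y_i^k=x^k-\operatorname{prox}_i\big(x^k+(\lambda_i^{k-1}-\rho y^{k-1})/\tau\big).$$
Hence FedNew, started at zero and with any number of passes, belongs to the following class.

**Definition 1.** A *fixed-penalty protocol* chooses one $\tau>0$. Let $W_k$ be the span of all answers received in the first $k$ rounds, with $W_0=\{0\}$. In round $k+1$, the PS sends each client a vector $u_i\in W_k$ and receives $\operatorname{prox}_i(u_i)$. The output after $k$ rounds lies in $W_k$.

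**Theorem 3.** *Let $\kappa>16$, and let $\delta,\theta>0$ be arbitrary. For every $\tau>0$ and $k\ge0$, there is a two-client problem in $\mathcal Q$ on which the output $x$ of every fixed-penalty protocol with penalty $\tau$ satisfies, after $k$ rounds,*
$$\|x-x^\star\|\ge2^{-1/2}\,(1-2\kappa^{-1/4})^{k+1}\|x^\star\| .$$
*The ratios $\|\nabla f_i(x^\star)\|/\|x^\star\|$ are bounded independently of $k$.*

*Proof.* We place the tridiagonal matrix of Nesterov (2004) inside the proximal maps. Let $d=2k+2$. For $0<\ell_-<\ell_+$, put
$$a=\frac{\ell_+-\ell_-}4,\qquad q=1-\frac2{1+\sqrt{\ell_+/\ell_-}}.$$
Let $G(\ell_-,\ell_+)$ be tridiagonal, with off-diagonal entries $-a$ and diagonal entries $a(q+1/q)=(\ell_++\ell_-)/2$, except that the last diagonal entry is $a/q$. By Gershgorin's theorem its spectrum lies in $[\ell_-,\ell_+]$. Direct multiplication gives $G^{-1}\mathbf e_1=a^{-1}(q,q^2,\dots,q^d)^\top$.

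If $x^\star=G^{-1}\mathbf e_1$ and $x\in\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_{k+1}\}$, then
$$\frac{\|x-x^\star\|^2}{\|x^\star\|^2}\ge\frac{q^{2k+2}}{1+q^{2k+2}}.$$
It suffices to arrange this with $q\ge1-2\kappa^{-1/4}$.

Put $j_-=\tau/(L+\tau)$ and $j_+=\tau/(\mu+\tau)$. If $J$ is symmetric with spectrum in $[j_-,j_+]$, then $u\mapsto Ju+b$ is the proximal map of a quadratic whose Hessian $\tau(J^{-1}-I)$ has spectrum in $[\mu,L]$. Since
$$\frac{1-j_-}{1-j_+}\cdot\frac{j_+}{j_-}=\kappa,$$
one of these two ratios is at least $\sqrt\kappa$.

If it is the first, take $G=G(1-j_+,1-j_-)$ and $\operatorname{prox}_{1,2}(u)=(I-G)u+\mathbf e_1$. Then $x^\star=G^{-1}\mathbf e_1$ and $\nabla f_i(x^\star)=0$.

If it is the second, choose a small $\omega>0$ and put
$$\eta=\sqrt{\omega+\omega^2},\qquad G=G(j_-+\eta+\omega,\ j_+-\eta+\omega),\qquad J=G-\omega,\qquad b=-\eta^{-1}(1+\omega-J)\mathbf e_1 .$$
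Take $\operatorname{prox}_{1,2}(u)=(J\pm\eta)u\pm b$. Then $\|H_1-H_2\|\le2\eta\tau/j_-^2$. So a small $\omega$, independent of $k$, ensures both (2) and $q\ge1-2\kappa^{-1/4}$.

The points $u_i=x^\star+\nabla f_i(x^\star)/\tau$ satisfy $\operatorname{prox}_i(u_i)=x^\star$ and $u_1+u_2=2x^\star$. Substituting $u_{1,2}=(J\pm\eta)^{-1}(x^\star\mp b)$ gives $(J-J^2+\eta^2)x^\star=-\eta b$. Since $J-J^2+\eta^2=(1+\omega-J)G$, we obtain $x^\star=G^{-1}\mathbf e_1$. The formula for $u_i$, with $\|b\|\le(1+\omega)/\eta$ and $\|x^\star\|\ge1/\|G\|$, bounds the gradient ratios.

In both cases the linear parts are tridiagonal and the offsets lie in $\operatorname{span}\{\mathbf e_1,\mathbf e_2\}$. By induction, $W_k\subseteq\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_{k+1}\}$. ∎

## 5 Krylov-Accelerated Variant

The exponent $1/4$ can be reached by changing only the computation at the PS. Consider the Peaceman–Rachford map, as in FedSplit (Pathak and Wainwright, 2020):
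$$\mathcal T(U)=(P-Q)\big(2\operatorname{prox}_i(U_i)-U_i\big)_i .$$
One evaluation costs one round. On quadratics, $\mathcal T$ is affine with linear part $T=(P-Q)(\tau-H)(\tau+H)^{-1}$. Its fixed point is $U^\star=(x^\star+\nabla f_i(x^\star)/\tau)_i$.

Following Zhang and White (2018), the PS applies GMRES to the fixed-point equation. With $r=\mathcal T(0)$, it outputs $x^k=PU^k$, where
$$U^k=\arg\min\big\{\|\mathcal T(U)-U\|:\ U\in\operatorname{span}\{r,Tr,\dots,T^{k-1}r\}\big\}.\tag{10}$$
This is a fixed-penalty protocol with $k+1$ rounds. Define $\vartheta\in(0,\pi/2]$ by $\sin\vartheta=\min\{\sqrt\theta,\delta/\tau\}$, and let $\Lambda$ be the convex lens
$$\Lambda=\{\pm1\}\cup\Big\{z:\ \Big|\arg\frac{1-z}{1+z}\Big|\le\vartheta\Big\}.$$
Similarity confines the spectrum of $T$ to this lens, with a dimension-free resolvent bound outside it.

**Lemma 4.** *Let $\tau\ge\sqrt{\mu L}$ and $E=\Lambda\cap\{|z|\le1-\mu/(2\tau)\}$. For every problem in $\mathcal Q$, we have $\|T\|\le1-\mu/(2\tau)$ and*
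$$\|(z-T)^{-1}\|\le\frac{(1+L/\tau)(1+|z|)}{\operatorname{dist}(z,E)^2}\qquad\text{for all }z\notin E .$$

The proof is in Appendix F.

**Theorem 4.** *Let $\tau\ge\sqrt{\mu L}$, $S=(\tau/\mu)^{\pi/(2\pi-2\vartheta)}$ and $0<\varepsilon<1$. On every problem in $\mathcal Q$, the method (10) satisfies $\|x^k-x^\star\|\le\varepsilon\|U^\star\|$ for all $k\ge cS\log\frac{2\tau}{\mu\varepsilon}$. In particular:*

*(a) the penalty $\tau=\max\{\sqrt{\mu L},\ \delta\log(e\kappa)\}$ gives $S\le e\big(\kappa^{1/4}+\sqrt{(\delta/\mu)\log(e\kappa)}\big)$;*

*(b) the penalty $\tau=\sqrt{\mu L}$ gives $S\le\kappa^{\pi/(4\pi-4\arcsin\sqrt\theta)}$.*

The proof is in Appendix G. By Theorem 3, the rate in (a) is optimal among fixed-penalty protocols when $\delta\le\sqrt{\mu L}/\log(e\kappa)$.

For larger $\delta$ we use Theorem 1 of Arjevani and Shamir (2015). It gives a lower bound of $\Omega(\sqrt{\delta/\mu})$ rounds per digit on two-client quadratics whose Hessians differ by $O(\delta)$, for span methods that may take local proximal steps. Hence, for $\theta=1$ and every $\delta$, the rate in (a) is optimal up to a factor $O(\sqrt{\log(e\kappa)})$.

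In (b), the exponent is below $1/2$ for every fixed $\theta<1$. Under that assumption alone, FedNew needs $\Theta(\sqrt\kappa)$ rounds per digit.

## 6 Conclusion and Future Work

We determined the optimal local rate of FedNew under two measures of Hessian similarity. The warm-started single pass acts as momentum and lowers the exponent of $\kappa$ from $1/2$ to $1/3$ for similar clients. With the same message and a fixed penalty, the best possible exponent is $1/4$.

Several questions remain. A factor $\sqrt{\log\kappa}$ separates the bounds for general protocols at large $\delta$, and we do not claim that the exponent in Theorem 4(b) is optimal. For non-quadratic losses our result is local, and we have not quantified its neighborhood. The effect of quantization on these rates is also open.

## Appendices

### A Proof of Lemma 1

(a) Choose unit vectors $u\in\operatorname{ran}P$ and $v\in\operatorname{ran}Q$ of which $PX$ and $QX$ are multiples. Choose the phase of $v$ so that $B=\langle v,Hu\rangle$ is real, and put $A=\langle u,Hu\rangle$ and $C=\langle v,Hv\rangle$. Compression preserves the bounds $\mu I\preceq H\preceq LI$. Moreover,
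$$B^2\le\|QHu\|^2=\frac1n\sum_i\|(H_i-\bar H)u\|^2\le\delta^2 .$$
The minimum of $\langle U,HU\rangle$ subject to $PU=u$ is attained at $U_i=H_i^{-1}\tilde Hu$ and equals $u^*\tilde Hu\ge(1-\theta)A$. Testing with $U=u-(B/C)v$ gives $A-B^2/C\ge(1-\theta)A$, that is, $B^2\le\theta AC$.

(b) Both Hessians have the spectrum of $M$. We have $\bar H=\operatorname{diag}(A,C)$, $(H_i-\bar H)^2=B^2I$ and $\tilde H=(1-\frac{B^2}{AC})\bar H$, so (2) holds. Finally, $Hu=Au+Bv$ and $Hv=Bu+Cv$. ∎

### B Proof of Lemma 2

We first describe the non-real zeros of $D$, for arbitrary parameters. Let $s\notin\mathbb R$, $t=\alpha+2\rho\operatorname{Re}s$ and $F=D(s)/(\rho+C_\alpha s)$. Then
$$\frac{\operatorname{Im}F}{\operatorname{Im}s}=t-\frac{\rho B^2}{|\rho+C_\alpha s|^2},\qquad \frac{\operatorname{Im}(F/s)}{\operatorname{Im}s}=\rho-\frac A{|s|^2}+\frac{C_\alpha B^2}{|\rho+C_\alpha s|^2}.$$
Both $F$ and $F/s$ are real exactly when $F=0$. Hence $D(s)=0$ if and only if
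$$\rho B^2=t\,|\rho+C_\alpha s|^2\qquad\text{and}\qquad \rho A=|s|^2(\rho^2+C_\alpha t).\tag{11}$$

Now assume (8), and let $|1-s|\le1+\gamma$. Then $\operatorname{Re}s\ge-\gamma$ and $2\operatorname{Re}s\ge|s|^2-3\gamma$.

*Real $s$.* Since $B^2<AC$, all coefficients of $D$ are positive, so $D(s)>0$ for $s\ge0$. For $-\gamma\le s<0$, both factors in (6) are positive by (8), and $-B^2s\ge0$. Again $D(s)>0$.

*Non-real $s$.* Suppose that $D(s)=0$. The first two conditions in (8) give
$$t\ge\frac\alpha2+\rho|s|^2,\qquad |\rho+C_\alpha s|^2\ge\frac{\rho^2}2+(\rho C_\alpha+C_\alpha^2)|s|^2.\tag{12}$$
If $\alpha\rho\ge4\delta^2$, then (11) and (12) give $B^2>\alpha\rho/4\ge\delta^2$, a contradiction.

Otherwise $\alpha\ge4\theta^2\rho$. Substituting (11) into $B^2\le\theta AC_\alpha$ and using (12) gives
$$t\Big(\frac{\rho^2}2+\rho C_\alpha|s|^2+(1-\theta)C_\alpha^2|s|^2\Big)\le\theta\rho^2C_\alpha|s|^2 .$$
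If $\theta\ge1/2$, keeping only the middle term gives $t\le\theta\rho\le2\theta^2\rho\le\alpha/2$, contrary to (12).

If $\theta<1/2$, the first and last terms in the parentheses sum to at least $\rho C_\alpha|s|$, so $t\le\theta\rho|s|$. But (12) gives $t\ge\rho(2\theta^2+|s|^2)>\theta\rho|s|$. ∎

### C Proof of Lemma 3

Put $m=\alpha+\mu$.

(a) Since $0<2m/\rho<4$, there is a non-real $s$ with $|1-s|=1$ and $\rho|s|^2=2m$. On this circle $2\operatorname{Re}s=|s|^2$, so $t=\alpha+2m\in(0,3m]$. Choose $C$ so that $C_\alpha=5\rho/\theta$, and define $A$ and $B>0$ by (11). Then $D(s)=0$.

It remains to check admissibility. Using $180m\le\theta^2\rho$, we obtain
$$A=2m\Big(1+\frac{5t}{\theta\rho}\Big)\in[2m,3m],\qquad B^2=t\Big(\rho+2m\Big(\frac5\theta+\frac{25}{\theta^2}\Big)\Big)\le4m\rho\le\delta^2 .$$
Also $A-\mu\ge m$ and $C-\mu=5\rho/\theta-m\ge4\rho/\theta$. Thus $B^2\le\theta(A-\mu)(C-\mu)$, which gives both $M\succeq\mu I$ and $B^2\le\theta AC$. Finally, $\operatorname{tr}M\le3m+5\rho/\theta\le6\rho/\theta\le L$, so $M\preceq LI$.

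(b) The block $\operatorname{diag}(\mu,L)$ is admissible, and its cubic is
$$D(s)=(\mu+\alpha s+\rho s^2)(\rho+(L+\alpha)s).$$
Neither factor vanishes on $[-\gamma,0]$, so both are positive at $-\gamma$. This gives $\rho>\gamma L$ and $\alpha\gamma<\mu+\rho\gamma^2$.

In the variable $w=1-s$, the roots of the quadratic factor have product $1+m/\rho$. This product exceeds $(1+\gamma)^2$, so $2\gamma\rho<m$. Hence $m\gamma<\mu(1+\gamma)+m\gamma/2$, and
$$m<\frac{4\mu}\gamma,\qquad \gamma L<\rho<\frac{2\mu}{\gamma^2}.$$
In particular, $\gamma^3\kappa<2$. Moreover, one of the three hypotheses of (a) must fail:

- If $\theta^2\rho<180m$, then $\gamma^2\theta^2\kappa<720<27^2$.
- If $\theta L<6\rho$, then $\gamma^2\theta^2\kappa\le\gamma^2\theta\kappa<12$.
- If $\delta^2<4m\rho$, then $\gamma^3(\delta/\mu)^2<32$.

In every case $\gamma\min\{\theta\sqrt\kappa,(\delta/\mu)^{2/3}\}<27$. Together with $\gamma^3\kappa<2$, this gives $\gamma N<27$. ∎

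### D Proof of Theorem 1

(a) Let $\gamma=1/(30N)$, and note that $1\le N\le\sqrt\kappa$ and $L\le\mu N^3$. We verify (8).

For the first tuning, $L+\alpha\le3\mu N^3$ gives $6\gamma(L+\alpha)\le\rho$. Also $6\gamma\rho=\alpha/5$ and $\alpha\rho=4\mu^2N^3\ge4\delta^2$.

For the second tuning, $L+\alpha\le5L$ gives $6\gamma(L+\alpha)\le\rho$. Also $6\gamma\rho=L/(5N^2)\le\alpha$ and $\alpha/\rho=4N^2/\kappa\ge4\theta^2$.

Both tunings satisfy $\gamma\alpha\le\mu$, as well as $L\le N\rho$ and $\alpha\le4\rho$.

By Lemma 2, every admissible block has
$$D(1-w)=D(1)\prod_{j=1}^3(1-w/w_j),\qquad |w_j|>1+\gamma,$$
where $D(1)=\det(M+\tau)\ge\rho^2$. For $|w|\le1+\gamma/2$, it follows that $|D(s)|\ge\rho^2(\gamma/4)^3$. On the same disc, $\|K_M(s)\|\le cN\rho$.

The smallest singular value of a $2\times2$ matrix is the modulus of its determinant divided by its norm. For any $X$, compressing to the plane of Lemma 1(a) therefore gives
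$$\|K(s)X\|\ge\frac{|D(s)|}{\|K_M(s)\|}\|X\|\ge\frac{\rho}{cN^4}\|X\| .$$
By (5), $\hat X$ extends analytically to a neighborhood of $|w|\le1+\gamma/2$, and its norm on this disc is at most $cN^4E_0$. Cauchy's estimate gives $\|X^k\|\le cN^4(1+\gamma/2)^{-k}E_0$. Since $\Delta^{k+1}=PX^k$, part (a) follows.

(b) By (a) and (4), the vectors $y^k$ and $\nu^k$ decay at the same rate as $X^k$. So the linear iteration on the whole state, restricted to $\sum_i\lambda_i=0$, has spectral radius at most $(1+\gamma/2)^{-1}$.

For $C^2$ losses, $y_i^k$ in (3) is a continuous matrix function applied to a differentiable vector function that vanishes at the fixed point $(x^\star,0,(\nabla f_i(x^\star))_i)$. The one-round map is therefore differentiable there, and its derivative is the linear iteration with Hessians $H_i$.

By Ostrowski's theorem (Ortega and Rheinboldt, 1970, 10.1.3–10.1.4), a fixed point at which the derivative has spectral radius $r<1$ attracts all nearby points with root-convergence factor at most $r$. This proves (b).

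(c) We may assume $N>27$. Put $\gamma=27/N$. By Lemma 3(b), some admissible block has a zero $s_0=1-w_0$ with $|w_0|\le1+\gamma<1/(1-\gamma)$. If $B=0$, move $A$ and $C$ slightly into $(\mu,L)$ and then take a small $B\ne0$. The block stays admissible, and by continuity it still has a zero with $|w_0|<1/(1-\gamma)$.

Use the Hessians of Lemma 1(b), with $x^\star=0$, $\nabla f_{1,2}(0)=\mp\mathbf e_2$ and $x^0=\xi\mathbf e_1$. Then $\Delta^0=\xi u$ and $\nu^0=v$. Cramer's rule in (5) gives
$$\sum_{k\ge0}x^{k+1}w^k=\frac{\xi(\alpha+\rho s)(\rho+C_\alpha s)-B}{D(s)}\,\mathbf e_1 .\tag{13}$$
Since $B\ne0$, the numerator vanishes at $s_0$ for at most one $\xi$. For every other $\xi$, the series has a pole at $w_0$, so $\limsup_k\|x^k\|^{1/k}\ge1/|w_0|>1-\gamma$. ∎

### E Proof of Theorem 2

We may assume $\gamma>0$. With equal Hessians, the multiplier errors decouple from $(\Delta,y)$. In the coordinate of curvature $L$, each pass multiplies them by $(L+\alpha)/(L+\tau)$. Hence
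$$\gamma\le\log\Big(1+\frac\rho{L+\alpha}\Big)\le\frac\rho L .$$

In the coordinate of curvature $\mu$, one pass maps $y$ to $(\mu\Delta+\rho y)/(\rho+m)$, where $m=\alpha+\mu$. Put $\beta=(\rho/(\rho+m))^p$ and $h=(1-\beta)\mu/m$. Bernoulli's inequality gives $h\le p\mu/\rho$. One outer step acts on $(\Delta,y)$ by
$$\begin{pmatrix}1-h&-\beta\\h&\beta\end{pmatrix}.$$
Its eigenvalues satisfy $z_1z_2=\beta$ and $(1-z_1)(1-z_2)=h$. Therefore $\exp(-p\gamma)\ge\max\{\sqrt\beta,\ 1-\sqrt h\}$.

If $h\le1/4$, then $p\gamma\le2\sqrt h$. So $\gamma^2\le4\mu/(p\rho)$, and $\gamma^3\le4/(p\kappa)$.

If $h>1/4$, then $m<4\mu$. So $\gamma\le\frac12\log(1+m/\rho)\le2\mu/\rho$, and $\gamma^2\le2/\kappa$. ∎

### F Proof of Lemma 4

For an admissible block, let $T_M=\operatorname{diag}(1,-1)(\tau-M)(\tau+M)^{-1}$. Since $\tau\ge\sqrt{\mu L}$, both $\|T\|$ and $\|T_M\|$ are at most $(\tau-\mu)/(\tau+\mu)\le1-\mu/(2\tau)$.

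Let $z$ be an eigenvalue of $T_M$, and put $\zeta=(1-z)/(1+z)$. Dividing $\det[(z-T_M)(M+\tau)]=0$ by $(1+z)^2$ gives
$$\tau C\zeta^2-(AC+\tau^2-B^2)\zeta+\tau A=0 .$$
Real roots of this equation are positive. By the definition of $\vartheta$, either $B^2\le\tau^2\sin^2\vartheta$ or $B^2\le AC\sin^2\vartheta$. In both cases the arithmetic–geometric mean inequality shows that non-real roots satisfy
$$\cos\arg\zeta=\frac{AC+\tau^2-B^2}{2\tau\sqrt{AC}}\ge\cos\vartheta .$$
So both eigenvalues of $T_M$ lie in $E$.

Now let $z\notin E$. On each plane from Lemma 1(a), the operator
$$(z-T)(H+\tau)=z(H+\tau)-(P-Q)(\tau-H)$$
compresses to $(z-T_M)(M+\tau)$. The smallest singular value of this matrix is at least
$$\tau\,\frac{|\det(z-T_M)|}{\|z-T_M\|}\ge\frac{\tau\operatorname{dist}(z,E)^2}{1+|z|}.$$
Every vector lies in such a plane, so the same lower bound holds for $(z-T)(H+\tau)$. Since $\|H+\tau\|\le L+\tau$, the claim follows. ∎

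### G Proof of Theorem 4

Put $\eta=\mu/(2\tau)\le1/2$ and $\chi=\pi/(2\pi-2\vartheta)\in(1/2,1]$. We have $r=(I-T)U^\star$ and $\|(I-T)^{-1}\|\le1/\eta$. By the minimality in (10), every real polynomial $\psi$ of degree at most $k$ with $\psi(1)=1$ satisfies
$$\|x^k-x^\star\|\le\frac2\eta\,\|\psi(T)\|\,\|U^\star\|.\tag{14}$$
We take $\psi$ to be a normalized Faber polynomial of $E$, a standard choice in GMRES bounds (Beckermann, 2005).

*Step 1: the Green function at $1$.* Let $\Phi$ be the normalized conformal map from the exterior of $E$ to the exterior of the unit disc, and let $g_E=\log|\Phi|$. The map $z\mapsto\sigma=(\frac{z-1}{z+1})^\chi$ takes the exterior of $\Lambda$ onto the right half-plane and sends $\infty$ to $1$. So the Green function of the exterior of $\Lambda$ is $g_\Lambda=\log|\frac{1+\sigma}{1-\sigma}|$.

At $z=1+\eta/2$ we have $\sigma\ge(\eta/5)^\chi\ge1/(10S)$, and hence $g_\Lambda\ge2\sigma\ge1/(5S)$. Since $E\subseteq\Lambda$, we have $g_E\ge g_\Lambda$. The function $g_E$ is positive and harmonic on the disc $|z-1|<\eta$, so Harnack's inequality gives
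$$g_E(1)\ge\tfrac13\,g_E(1+\eta/2)\ge\frac1{15S}.$$

*Step 2: the polynomial on $E$.* For a compact convex set with nonempty interior, the Faber polynomial $F_k$ of degree $k$ satisfies $|F_k-\Phi^k|\le1$ outside the set, and hence $|F_k|\le2$ on it (Kövari and Pommerenke, 1967). The set $E$ is convex and symmetric about the real axis, so $\psi=F_k/F_k(1)$ is real. For $k\ge15S$, Step 1 gives
$$\max_E|\psi|\le4\exp\Big(-\frac k{15S}\Big).$$

*Step 3: the polynomial at $T$.* Let $\Gamma=\{z:\operatorname{dist}(z,E)=k^{-2}\}$. This convex curve lies in $|z|\le2$, so its length is at most $4\pi$. Since $\pm(1-\eta)\in E$, every point of $E$ lies on a segment in $E$ of length at least $1/2$.

By Bernstein's growth inequality, a polynomial of degree $k$ bounded by $1$ on $[-1,1]$ is bounded by $\exp(k\sqrt{2h})$ within distance $h$ of that interval. Rescaling each segment gives $h\le4k^{-2}$, so $\max_\Gamma|\psi|\le e^3\max_E|\psi|$.

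Cauchy's integral formula on $\Gamma$, Lemma 4 and $L/\tau\le\tau/\mu$ now yield
$$\|\psi(T)\|\le c\,\frac\tau\mu\,k^4\exp\Big(-\frac k{15S}\Big)\le c\Big(\frac\tau\mu\Big)^5\exp\Big(-\frac k{30S}\Big),$$
where the last step uses $S\le\tau/\mu$. With (14), this proves the main claim.

*Step 4: the two penalties.* Part (b) follows from $\vartheta\le\arcsin\sqrt\theta$. In (a), $\sin\vartheta\le1/\log(e\kappa)$, so
$$\chi-\frac12\le\frac\vartheta\pi\le\frac1{2\log(e\kappa)}.$$
Also $\tau/\mu\le\kappa\log(e\kappa)\le\kappa^2$. Hence $S\le e\sqrt{\tau/\mu}$, which gives the stated bound. ∎
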